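# Tracking a Changing Set in Online Nonsubmodular Optimization with Delayed Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online nonsubmodular optimization with delayed bandit feedback, where each loss is an $\alpha$-weakly DR-submodular cost minus a $\beta$-weakly DR-supermodular revenue. Published $(\alpha,\beta)$-regret bounds compare the player with one fixed set. We ask how well the player can follow a changing set if it is not told the number of changes and may spend only a budget $B$ of regret against fixed sets. For every $\beta<1$, we determine the answer up to factors polynomial in the dimensionality $n$ and in $\log T$, which we suppress here. First, we give an efficient algorithm with static regret $O(B+d)$, where $d$ is the maximum delay. For $B\le\sqrt T$, the same run has regret $O(T/B+\sqrt{mT}+md)$ against comparators with $m$ segments, for all $m$ simultaneously. Thus a small budget is paid for only once, however many changes occur, and the delay term does not involve the horizon. Second, we prove that all three terms are necessary. Finally, we show that an adaptive adversary can force regret of order $mT/B$, so the additive trade-off is specific to oblivious adversaries.

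## 1 Introduction

Online nonsubmodular optimization (Lin et al. 2022) models repeated subset selection in tasks such as structured sparse learning. In round $t\in[T]$, the player selects $S_t\subseteq[n]$ and pays $f_t(S_t)=\bar f_t(S_t)-\underline f_t(S_t)$, a cost minus a revenue. Exact minimization is intractable. The player is therefore compared with the value that El Halabi and Jegelka (2020) guarantee offline,
$$h_t(R)=\tfrac1\alpha\bar f_t(R)-\beta\underline f_t(R).$$
For a comparator sequence $R_{1:T}$, define the $(\alpha,\beta)$-regret and the number of segments by
$$\mathbf{Reg}(R_{1:T})=\sum_{t=1}^T\big(f_t(S_t)-h_t(R_t)\big),\qquad m=1+|\{t<T:R_t\ne R_{t+1}\}|.$$
The regret is *static* when $m=1$.

Suppose that the player observes only $f_t(S_t)$, after a delay of at most $d$ rounds. Lin et al. (2022) obtain static regret $O(nd^{1/3}T^{2/3})$. Yang, Wan, and Zhang (2025) separate the delay from the bandit term by blocking the updates, which gives $O(n(T^{2/3}+\sqrt{dT}))$. They leave changing environments for future work.

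Changing comparators create a conflict. To keep its static regret small, the player must almost stop selecting unprofitable elements. To notice a change, it must keep trying them. If it spreads a budget of $B$ trials evenly, each change goes unnoticed for about $T/B$ rounds, which costs $mT/B$ in total. Delay appears to make matters worse: for linear losses and an exact benchmark it costs $\sqrt{mdT}$, even with full information. This leads to our question.

*Given a budget for static $(\alpha,\beta)$-regret, what is the smallest regret that one player can guarantee against every number of changes?*

We show that both products, $mT/B$ and $\sqrt{mdT}$, can be avoided when $\beta<1$. The benchmark $h_t$ leaves a small surplus proportional to the observed value $|f_t(S_t)|$. Our algorithm, reinvesting mirror descent (RMD), spends this surplus on further exploration. It may miss a short profitable segment with high probability. Every such segment nevertheless raises the expected logarithm of its exploration rate, and this logarithm can grow by only $O(\log T)$.

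| Feedback | Method | Static regret | Regret with $m$ segments |
|---|---|---|---|
| bandit | Lin et al. (2022) | $d^{1/3}T^{2/3}$ | not covered |
| bandit | Yang et al. (2025) | $T^{2/3}+\sqrt{dT}$ | not covered |
| bandit | RMD (**Theorem 1**) | $B+d$ | $T/B+\sqrt{mT}+md$ |
| bandit | lower bound (**Theorem 3**) | at most $B$ | $\min\{T,\ T/B+\sqrt{mT}+md\}$ |
| full | Yang et al. (2025) | $\sqrt{\bar dT}$ | not covered |
| full | RMD (**Theorem 2**) | $d$ | $md$ |

*Table 1: Orders of the $(\alpha,\beta)$-regret for fixed $\beta<1$ and $1\le B\le\sqrt T$. Here $\bar d$ is the average delay, and factors polynomial in $n$ and $\log T$ are omitted.*

Our contributions are as follows.

- We develop an efficient algorithm that tracks a changing set under delayed bandit feedback without knowing $m$. The losses may change arbitrarily in every round.
- We prove that its trade-off is optimal in $B$, $m$, $d$ and $T$ up to logarithms, and that it is unattainable against adaptive adversaries.

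## 2 Related Work

### Submodular and Nonsubmodular Optimization

Hazan and Kale (2012) use the Lovász extension for online submodular minimization. Matsuoka, Ito, and Ohsaka (2021) allow changing comparators under full information. The closest bandit result is due to Farzin, Braun, and Shames (2026). For submodular losses without delay, they obtain dynamic regret $O((1+\sqrt P)T^{3/4})$, or $O((1+\sqrt P)T^{2/3})$ under a drift condition. Their tuning needs a bound on the path length $P$. Their benchmark is exact, so our results do not subsume theirs.

Approximate benchmarks are known to permit fast rates. Foster et al. (2016) exploit this through the log-barrier. For combinatorial maximization with a fixed comparator, Quinn and Aggarwal (2026) let exploration pay for itself, and turn a strict gap in the approximation factor into constant or logarithmic regret. Our Lemma 2 follows that principle, and is a linearization in the sense of Pedramfar and Aggarwal (2024).

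### Changing Environments and Delays

Fixed share (Herbster and Warmuth 1998) and its bandit version (Auer et al. 2002) have regret of order $\sqrt{mT}$, up to logarithms, when $m$ is known. Marinov and Zimmert (2021) show that a bandit player cannot attain this rate for all $m$ against adaptive adversaries. Randomly scheduled exploration adapts to the number of changes in the loss *distribution* (Auer, Gajane, and Ortner 2019; Wei and Luo 2021).

Qian and Wei (2026) obtain optimal static and dynamic regret together for deterministic piecewise-constant losses. They pay for exploration with negative static regret, which is the closest precedent for reinvestment. Their problem has explicitly listed arms, and its static regret is of order $\sqrt T$. We have $2^n$ actions and allow budgets far below $\sqrt T$.

For delayed convex losses, Wan et al. (2024) establish the minimax dynamic regret $\sqrt{dT(1+P)}$. Ryabchenko, Attias, and Roy (2026) reduce the delay term of static bandit convex optimization to $\sqrt{\bar dT}$. We handle delays through blocks, as Yang et al. (2025) do, and through alternating copies (Weinberger and Ordentlich 2002). Our regularizer combines entropy and the log-barrier, as in van der Hoeven and Cesa-Bianchi (2022).

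## 3 Preliminary

### Definitions and Assumptions

Write $f(i\mid A)=f(A\cup\{i\})-f(A)$, and let $\chi_R$ be the indicator vector of $R$. Fix $\alpha,\beta\in(0,1]$. Every loss $f=\bar f-\underline f$ satisfies the two standard assumptions.

**Assumption 1.** $\bar f(S)+\underline f(S)\le L$ for all $S$.

**Assumption 2.** The functions $\bar f$ and $\underline f$ are nondecreasing and vanish at $\emptyset$. For $A\subseteq A'$ and $i\notin A'$,
$$\bar f(i\mid A)\ge\alpha\bar f(i\mid A'),\qquad \underline f(i\mid A')\ge\beta\underline f(i\mid A).$$

### Greedy Vectors of the Lovász Extension

Let $h=\bar f/\alpha-\beta\underline f$. The gap
$$s=h-f=(1/\alpha-1)\bar f+(1-\beta)\underline f$$
is nonnegative and nondecreasing. We need a small refinement of the inequality of El Halabi and Jegelka (2020), which is the case $P=\emptyset$ below.

**Lemma 1.** *Order $[n]$ arbitrarily, and let $A_i$ be the set of predecessors of $i$. If a prefix $P$ of the order is contained in $R$, then $\sum_{i\in R}f(i\mid A_i)\le h(R)-s(P)$.*

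*Proof.* The terms with $i\in P$ sum to $f(P)$. By Assumption 2, each other term is at most $h(i\mid A_i\cap R)$, and these bounds sum to $h(R)-h(P)$. ∎

### Problem Setup

The losses and the delays $d_t\in[d]$ are fixed before play, with $d\le T$ and $T\ge2$. The pair $(t,f_t(S_t))$ is revealed at the end of round $t+d_t-1$. The player knows $n,T,d,L,\alpha,\beta$, but not $m$. In algorithms and proofs we scale the losses so that $L=1$. As usual, sampling and convex minimization are treated as exact. The notation $\tilde O$ hides only logarithmic factors.

## 4 Main Results

We first convert a bandit observation into a linear loss with a surplus. We then present the algorithm that reinvests this surplus, followed by the lower bounds. For the upper bounds, assume $\beta<1$ and set
$$\epsilon=\min\Big\{\frac{1-\beta}4,\frac1{64n}\Big\},\qquad \delta=\min\Big\{\frac\epsilon8,\frac{\epsilon+1-\alpha}{16n}\Big\},\qquad k=\Big\lceil\frac{2+\ln(2n^2)}\delta\Big\rceil.$$

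### A Linearization with Surplus

Lemma 1 rewards an order that begins inside the comparator. We therefore let the learner guess one element of the comparator, called the *anchor*, as in partial enumeration. Its decisions lie in
$$\mathcal Z=\Big\{z\in\mathbb R_+^{n\times n}:\ \sum_jz_{jj}\le1,\quad z_{ji}\le z_{jj}\text{ for all }i,j\Big\}.$$
Given an anchor $j$, put $V=[n]\setminus\{j\}$ and $x_i=z_{ji}/z_{jj}$ for $i\in V$. For $\tau>0$, define
$$p_i(\tau)=\frac{x_i^k}{x_i^k+2n\tau^k},\qquad \kappa(\tau)=\min\{1,\tau^{-k}\}.$$
Let $\pi_\tau$ be the law of a set $D\subseteq V$ that contains each $i$ independently with probability $p_i(\tau)$. We use two distributions on pairs $(\tau,D)$.

The first, $Q$, is a smoothed threshold rounding. The threshold $\tau$ has density $(1-1/k)\kappa(\tau)$. Given $\tau$, each nonempty $D$ has probability $Q(D\mid\tau)=\pi_\tau(D)/\kappa(\tau)$, and $\emptyset$ receives the remaining mass. For $\tau\le1$ this is just $\pi_\tau$. For $\tau>1$ we have $p_i\le\kappa/(2n)$, so $Q(\emptyset\mid\tau)\ge1/2$. Define
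$$v_i=k\big(\mathbf 1(i\in D)-p_i(\tau)\big)\frac{\pi_\tau(D)}{\kappa(\tau)Q(D\mid\tau)}.$$

The second, $\nu$, involves only the heavy elements $H=\{i\in V:x_i>1-8\epsilon\}$. Here $\tau$ is uniform on $[1-8\epsilon,1]$, and $D\subseteq H$ contains each $i\in H$ independently with probability $p_i(\tau)$. On this interval $p_i\le1/(2n)$ for $i\notin H$. Hence
$$r:=\frac{d\nu}{dQ}=\frac{\mathbf 1(1-8\epsilon\le\tau\le1,\ D\subseteq H)}{8\epsilon(1-1/k)\prod_{i\in V\setminus H}(1-p_i(\tau))}\le\frac1{2\epsilon}.$$
It follows that $\omega=1+\epsilon-\epsilon r$ lies in $[1/2,1+\epsilon]$, and that $\omega Q=(1+\epsilon)Q-\epsilon\nu$ is a probability distribution. Rejection sampling draws from it in $O(n)$ expected time. Write $\tilde f=f+\delta|f|$.

**Algorithm 1: Anchored rounding at a point $z\in\mathcal Z$ with positive entries**

1. Select anchor $j$ with probability $z_{jj}$. With the remaining probability, play $S=\emptyset$ and return $\hat g=0$.
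2. Draw $(\tau,D)\sim\omega Q$ and play $S=D\cup\{j\}$.
3. When $f(S)$ arrives, compute for each $i\in V$
$$\xi_i=\frac1\omega\Big[(1+\epsilon)\tilde f(S)v_i+2\epsilon x_i\mathbf 1(i\in H)\,|f(S)|\Big(r+1-\sum_{l\in V}v_l\Big)\Big],$$
and set $\xi_j=\tilde f(S)-\sum_{i\in V}\xi_i$.
4. Return the matrix $\hat g$ with $\hat g_{ji}=\xi_i/z_{ji}$ in row $j$ and zeros elsewhere.

Below, $a$ ranges over the $n^2$ matrix entries.

**Lemma 2.** *There are points $u_R\in\mathcal Z$, independent of $f$ and $z$ and with $u_\emptyset=0$, such that Algorithm 1 satisfies:*

*(a) $\langle\hat g,z\rangle=f(S)+\delta|f(S)|$;*

*(b) $\mathbb E\langle\hat g,u_R\rangle\le h(R)$ for every $R\subseteq[n]$;*

*(c) $z_a|\hat g_a|\le3kn$, $\ \mathbb E|\hat g_a|\le3n$, and $\sum_az_a|\hat g_a|\le6kn|f(S)|$.*

Half of the surplus $\delta|f(S)|$ will pay for the noise of $\hat g$ and for the blocking. The other half will pay for exploration.

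### Tracking by Reinvestment

Let $\bar z$ be the matrix with all entries $1/n$, and let $\mathcal Z_T=(1-\frac1T)\mathcal Z+\frac1T\bar z$. Set
$$\Lambda=\frac{36kn}\delta+4\ln(nT),\qquad \eta=\frac1{3kn\Lambda},\qquad C=\frac{n^2(2\ln(nT)+4)}\eta=\tilde O\Big(\frac{n^4}{\delta^3}\Big).$$
Let $D_\Psi$ be the Bregman divergence of
$$\Psi(z)=\frac1\eta\sum_a\big(-\ln z_a+d(z_a\ln z_a-z_a)\big).$$

We cut the horizon into blocks of $d$ rounds, the last possibly shorter. Two independent copies of Algorithm 2 serve the odd and the even blocks. Each copy has all the feedback from one block before its next block begins.

**Algorithm 2: One copy of RMD with budget $B\ge1$**

Initialize $y_1=\bar z$ and the wealth $W_1=B$. For the blocks $b=1,2,\dots$ of this copy:

1. With probability $\mu_b=\min\{1,\frac{dW_b}{2CT}\}$, *refresh* by setting $z_b=(1-\frac1{2d})y_b+\frac1{2d}\bar z$. Otherwise set $z_b=y_b$.
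2. In each round $t$ of the block, run Algorithm 1 at $z_b$ with fresh randomness, obtaining $S_t$ and later $\hat g_t$.
3. Update $y_{b+1}=\arg\min_{z\in\mathcal Z_T}\ \sum_{t\in b}\langle\hat g_t,z\rangle+D_\Psi(z,z_b)$.
4. Reinvest by setting $W_{b+1}=W_b+\frac\delta2\sum_{t\in b}|f_t(S_t)|$.

Step 3 is a convex program with $n^2$ variables and $O(n^2)$ linear constraints. A refresh moves only $1/(2d)$ of the mass. Its cost is therefore independent of the delay, whereas a full restart would cost order $d$.

**Theorem 1.** *Under Assumptions 1 and 2 with $\beta<1$, RMD has expected static regret at most $L(2B+4Cd)$ against every fixed set. For every $m$ and every comparator with $m$ segments, it also ensures*
$$\mathbb E[\mathbf{Reg}(R_{1:T})]\le L\cdot O\left(B+\frac{CT\log T}B+\sqrt{\frac{CmT\log T}\delta}+Cmd\right),$$
*with an absolute implied constant.*

**Remark 1.** Take $B=\sqrt{CT}$. For fixed $\alpha,\beta<1$, the bound is $\tilde O(n^4\sqrt{mT}+n^7md)$ for all $m$. For $\alpha=1$ and fixed $\beta<1$, it is $\tilde O(n^6\sqrt{mT}+n^{10}md)$. These powers of $n$ are much larger than those of Yang et al. (2025), so the improvement concerns long horizons.

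**Remark 2.** A few long delays are harmless. If $d$ is only a threshold, we omit the rounds with $d_t>d$ from Steps 3 and 4. The proof applies to the remaining rounds, and each omitted round adds at most $2L$.

**Example 1.** Let $B=m=d=T^{1/3}$ and fix $n$. RMD has static regret $\tilde O(T^{1/3})$ and tracking regret $\tilde O(T^{2/3})$. In comparison, $\sqrt{mdT}=T^{5/6}$, and evenly spread exploration gives only $mT/B=T$.

Richer feedback removes the cost of searching.

**Theorem 2.** *Under the assumptions of Theorem 1, suppose that the player may evaluate $f_t$ on $N$ sets when the feedback of round $t$ arrives. Without knowing $m$, it can ensure*
$$\mathbb E[\mathbf{Reg}(R_{1:T})]\le L\cdot\tilde O\Big(\sqrt{CmT/(\delta N)}+Cmd\Big).$$
*With full information, taking $N=T$ gives $\tilde O(LCmd)$.*

### Lower Bounds

**Theorem 3.** *Let $n\ge1$ and $\alpha,\beta\in(0,1]$, and consider any randomized player. In each case below, some instance and some comparator with at most $m$ segments force the stated expected regret.*

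*(a) If all delays equal $d$, the regret is at least $\frac{\beta L}4\min\{md,T\}$, even with full information.*

*(b) With bandit feedback and $3\le m\le T/2$, it is at least $\frac{\beta L}7\sqrt{mT}$.*

*(c) If a bandit player always has expected static regret at most $BL$, where $1\le B\le\beta T/3$, it is at least $\frac{\beta^2LT}{12B}$ already for $m=2$.*

*(d) Suppose that losses may depend on past plays and that the comparator is chosen in hindsight. If a bandit player always has expected regret at most $BL$ against $\emptyset$, where $3\le m\le B\le T/9$, it is at least $\frac{\beta LmT}{144B}$.*

**Remark 3.** By (a) with $m=1$, a static budget must be at least of order $d$. For such a budget $B$, run RMD with $\min\{B,\sqrt T\}$. Parts (a)–(c) then show that
$$\min\{T,\ T/B+\sqrt{mT}+md\}$$
is the optimal regret for all $m\ge3$ simultaneously. This holds up to factors polynomial in $n$, $\log T$, $1/\beta$ and $1/(1-\beta)$, in both the budget and the regret.

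**Remark 4.** Some restriction on $(\alpha,\beta)$ is needed. For $\alpha=\beta=1$ the benchmark is exact, and the classical random-sign argument (Weinberger and Ordentlich 2002; Wan et al. 2024) gives $\Omega(\sqrt{mdT})$ whenever $md\le T$.

## 5 Conclusion and Future Work

For $\beta<1$, we have determined how static regret trades off against tracking regret under delayed bandit feedback. The player pays $T/B$ once for its limited budget, $\sqrt{mT}$ for searching, and $d$ for each change. We have not determined the optimal dependence on $n$, and our upper bounds hold only in expectation. The trade-off for $\alpha<1=\beta$ also remains open.

## Appendix A: Proof of Lemma 2

Part (a) holds because $\sum_i\xi_i=\tilde f(S)$. For the other parts, fix an anchor $j$ and write $S=D\cup\{j\}$.

**Step 1: A random order.** Let $Y_i$, $i\in V$, be independent with $\Pr(Y_i>\tau)=1/(1+2n\tau^k)$. Then $\{i:x_iY_i>\tau\}$ has law $\pi_\tau$, and $x_iY_i$ has density $kp_i(1-p_i)/\tau$. Order $[n]$ with $j$ first and the other elements by decreasing $x_iY_i$. Let $A_i$ be the set of predecessors of $i$. Put $Z_i=(1-1/k)Y_i$ for $i\in V$, and $Z_j=1$.

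Since $\Pr(Y_i>\tau)\le\kappa(\tau)$, we have $\mathbb EZ_i\le1$. With $\tau_0=(2n^2)^{-1/k}$, a union bound gives
$$\mathbb E\min_iZ_i\ge\Big(1-\frac1k\Big)\int_0^{\tau_0}(1-2n^2\tau^k)\,d\tau\ge\Big(1-\frac1k\Big)^2\tau_0\ge1-\delta.\tag{1}$$

For any set function $\phi$ and any $i\in V$, the definition of $v_i$ yields
$$\mathbb E_Q[\phi(S)v_i]=\Big(1-\frac1k\Big)\int_0^\infty kp_i(1-p_i)\,\mathbb E_{\pi_\tau}\phi(i\mid S\setminus\{i\})\,d\tau=x_i\,\mathbb E[Z_i\,\phi(i\mid A_i)].\tag{2}$$
The same calculation gives $\mathbb E_Q|v_i|=2x_i\mathbb EZ_i\le2x_i$. Telescoping $\phi$ along the order and integrating over $\tau$, we also obtain
$$\mathbb E_Q\phi(S)-\phi(\{j\})=\Big(1-\frac1k\Big)\int_0^\infty\mathbb E_{\pi_\tau}[\phi(S)-\phi(\{j\})]\,d\tau=\sum_{i\in V}x_i\,\mathbb E[Z_i\,\phi(i\mid A_i)].\tag{3}$$

**Step 2: Proof of (c).** We have $|v_i|\le k$. Indeed, the fraction in its definition equals $1$ unless $\tau>1$ and $D=\emptyset$, in which case $|v_i|\le2kp_i/\kappa\le k$. Since $(1+\epsilon)(1+\delta)\le1.02$ and $\epsilon n\le1/64$, every $i\in V$ satisfies
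$$|\xi_i|\le2\big[1.02k+1+2\epsilon(1+nk)\big]|f(S)|\le3k|f(S)|,$$
$$\mathbb E_{\omega Q}|\xi_i|\le2.04x_i+2\epsilon x_i(2+2n)\le3x_i.$$
Consequently $|\xi_j|\le3kn|f(S)|$ and $\mathbb E_{\omega Q}|\xi_j|\le3n$. Row $j$ is selected with probability $z_{jj}$, and $z_{ji}=z_{jj}x_i$, so (c) follows.

**Step 3: The mean of one row.** Define
$$\gamma_i=\mathbb E[Z_i\tilde f(i\mid A_i)],\qquad\lambda=2\epsilon\big(\mathbb E_\nu|f(S)|+|f(\{j\})|\big).$$
Equations (2) and (3) with $\phi=|f|$ give $\mathbb E_Q[|f(S)|(1-\sum_lv_l)]=|f(\{j\})|$. Applying them also with $\phi=\tilde f$, we get
$$\mathbb E\hat g_{ji}=(1+\epsilon)\gamma_i+\lambda\mathbf 1(i\in H)\quad(i\in V),\qquad \mathbb E\hat g_{jj}=(1+\epsilon)\gamma_j-\epsilon\,\mathbb E_\nu\tilde f(S)-\lambda\sum_{i\in H}x_i.$$
Fix $R\ni j$. Since $\tilde f\ge f$ and $\sum_{i\in H}(1-x_i)\le8\epsilon n\le1/8$,
$$\sum_{i\in R}\mathbb E\hat g_{ji}\le(1+\epsilon)\sum_{i\in R}\gamma_i-\epsilon\,\mathbb E_\nu f(S)+\lambda\big(\tfrac18-|H\setminus R|\big).\tag{4}$$

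Let $c_i=\bar f(\{i\})/\alpha\ge0$, so that $f(i\mid A)\le c_i$ for every $A$. Then
$$\tilde f(i\mid A)\le f(i\mid A)+\delta|f(i\mid A)|\le(1-\delta)f(i\mid A)+2\delta c_i.$$
Put $Z_R=\min_{i\in R}Z_i$. For $i\in R$ we have $Z_if(i\mid A_i)\le Z_Rf(i\mid A_i)+(Z_i-Z_R)c_i$. Together with (1), this gives
$$\gamma_i\le(1-\delta)\mathbb E[Z_Rf(i\mid A_i)]+3\delta c_i.$$
Let $P$ be the longest prefix of the order contained in $R$, and define
$$\rho=(1+\epsilon)(1-\delta)\mathbb EZ_R,\qquad\Gamma=(1+\epsilon)(1-\delta)\mathbb E[Z_R\,s(P)].$$
The number $\rho$ depends on $|R|$ but not on $j$, $z$ or $f$. Also, $\rho\ge(1+\epsilon)(1-2\delta)\ge1$. By Lemma 1 and (4),
$$\sum_{i\in R}\mathbb E\hat g_{ji}\le\rho\,h(R)+4\delta\sum_{i\in R}c_i-M_j,\qquad M_j:=\Gamma+\epsilon\,\mathbb E_\nu f(S)+\lambda\big(|H\setminus R|-\tfrac18\big).\tag{5}$$

**Step 4: The margin $M_j$.** Let $w=\bar f/\alpha+\underline f$. This function is nondecreasing, with $w\ge|f|$ and $w(\{j\})\ge c_j$. Comparing the coefficients of $\bar f$ and $\underline f$, and using $\epsilon\le(1-\beta)/4$, we find
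$$\tfrac12s(S)+\epsilon f(S)\ge\epsilon\,w(S)+\tfrac{1-\alpha}4c_j\qquad\text{for all }S\ni j.\tag{6}$$

Suppose first that $H\not\subseteq R$. Since $j\in P$, we have $\Gamma\ge s(\{j\})$. The last term of $M_j$ is at least $\lambda/2$. Therefore, by (6),
$$M_j\ge s(\{j\})+\epsilon|f(\{j\})|\ge\big(\epsilon+\tfrac{1-\alpha}4\big)c_j.$$

Suppose next that $H\subseteq R$. Let $P_0=\{j\}\cup\{i\in H:x_iY_i>1-8\epsilon\}$. Since $s$ is nondecreasing, $\mathbb Es(P_0)\ge\mathbb E_\nu s(S)$. Consider the event that $x_iY_i\le1-8\epsilon$ for all $i\notin R$. It has probability at least $1/2$, is independent of $(Y_i)_{i\in R\setminus\{j\}}$, and implies $P_0\subseteq P$.

Harris's inequality (1960) states that bounded nondecreasing functions of independent real random variables are nonnegatively correlated. Applied to $Z_R$ and $s(P_0)$, it gives
$$\mathbb E[Z_Rs(P)]\ge\tfrac12\mathbb E[Z_Rs(P_0)]\ge\tfrac12\,\mathbb EZ_R\cdot\mathbb E_\nu s(S).$$
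Thus $\Gamma\ge\frac12\mathbb E_\nu s(S)$. Moreover, $\lambda/8\le\frac\epsilon2\mathbb E_\nu w(S)$. By (6),
$$M_j\ge\tfrac\epsilon2\mathbb E_\nu w(S)+\tfrac{1-\alpha}4c_j\ge\big(\tfrac\epsilon2+\tfrac{1-\alpha}4\big)c_j.$$

In both cases $M_j\ge4\delta nc_j$. Averaging (5) over $j\in R$ gives $\frac1{|R|}\sum_{j,i\in R}\mathbb E\hat g_{ji}\le\rho h(R)$. Hence (b) holds for nonempty $R$ with
$$u_R=\frac{\chi_R\chi_R^\top}{\rho|R|}\in\mathcal Z.$$
It holds trivially for $R=\emptyset$. ∎

## Appendix B: Proof of Theorem 1

We analyze one copy. For a block $b$, write
$$F_b=\sum_{t\in b}f_t(S_t),\qquad U_b=\sum_{t\in b}|f_t(S_t)|,\qquad h_b(R)=\sum_{t\in b}h_t(R)\ge-d.$$
Let $|b|$ be its number of rounds, and let $\mathcal F_b$ be the history up to and including the refresh decision of block $b$. The copy has at most $2T/d$ blocks, and its wealth is nondecreasing. Therefore
$$C\sum_b\mu_b\le B+\frac\delta2\sum_bU_b.\tag{7}$$

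### A potential for each comparator

For $u=(1-\frac1T)u_R+\frac1T\bar z$ and $z\in\mathcal Z_T$, define
$$\Phi_R(z)=\frac1\eta\sum_a\Big[\ln(nTz_a)+dz_a+u_a\Big(\frac1{z_a}+d\ln\frac1{z_a}\Big)\Big].$$

**Lemma 3.** *For every $R$, the following hold.*

*(a) $0\le\Phi_\emptyset\le\Phi_R$.*

*(b) A refresh increases $\Phi_R$ by at most $C$. After a refresh, and at $\bar z$, we have $\Phi_R\le Cd$.*

*(c) $\mathbb E[F_b+\frac\delta2U_b+\Phi_R(y_{b+1})\mid\mathcal F_b]\le h_b(R)+\Phi_R(z_b)+C|b|/T$.*

*Proof.* Points of $\mathcal Z_T$ have entries in $[1/(nT),1]$, which gives (a). Note also that the entries of any point of $\mathcal Z$ sum to at most $n$.

For (b), an entry $z_a\le1/n$ increases by at most $1/(2dn)$ in a refresh. Its bracket therefore increases by at most $\ln(nT)+1$. An entry $z_a>1/n$ is multiplied by a factor in $[1-\frac1{2d},1]$, so its bracket increases by at most $u_a(n+1)$. The total increase is at most $n^2(\ln(nT)+3)/\eta\le C$. After a refresh, and at $\bar z$, all entries are at least $1/(2dn)$. Hence
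$$\eta\Phi_R\le n^2\ln(nT)+dn+n\big(2dn+d\ln(2dn)\big)\le\eta Cd.$$

For (c), write $z=z_b$, $y=y_{b+1}$ and $\hat g_b=\sum_{t\in b}\hat g_t$. The functions $\Phi_R(\cdot)$ and $D_\Psi(u,\cdot)$ differ by a constant. The optimality condition for $y$ thus gives
$$\langle\hat g_b,z-u\rangle\le\Phi_R(z)-\Phi_R(y)+\big[\langle\hat g_b,z-y\rangle-D_\Psi(y,z)\big].\tag{8}$$
By Lemma 2, $\langle\hat g_b,z\rangle=F_b+\delta U_b$ and $\mathbb E[\langle\hat g_b,u\rangle\mid\mathcal F_b]\le h_b(R)+6n^2|b|/T$. Since $6n^2\le C$, it remains to bound the conditional mean of the bracket in (8) by $\frac\delta2\mathbb E[U_b\mid\mathcal F_b]$.

Condition on $\mathcal F_b$, fix an entry $a$, and put
$$X_t=\frac{z_a|\hat g_{t,a}|}{3kn}\in[0,1],\qquad X=\sum_{t\in b}X_t,\qquad K=\Lambda(1+dz_a),\qquad q=\frac{y_a}{z_a}.$$
The $X_t$ are independent, and $\mathbb EX\le dz_a$. Both $q-1-\ln q$ and $q\ln q-q+1$ are at least $(\sqrt q-1)^2$. So entry $a$ contributes to the bracket at most $3kn$ times
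$$X|q-1|-K(\sqrt q-1)^2.\tag{9}$$

We have $|q-1|\le(\sqrt q-1)^2+2|\sqrt q-1|$. If $X\le K/2$, then (9) is therefore at most $2X^2/K$. As $\mathbb EX^2\le(1+dz_a)\mathbb EX$, this case contributes at most $2\mathbb EX/\Lambda$ in expectation.

If $X>K/2$, then (9) is at most $nTX$. Independence and the Chernoff bound $\Pr(X\ge x)\le(e\,\mathbb EX/x)^x$ give
$$\mathbb E[X\mathbf 1(X>K/2)]\le\sum_t\mathbb EX_t\cdot\Pr(X-X_t\ge K/4)\le\mathbb EX\Big(\frac{4e}\Lambda\Big)^{\Lambda/4}\le\frac{\mathbb EX}{nT\Lambda}.$$
The last step uses $\Lambda\ge120+4\ln(nT)$, which implies $(4e/\Lambda)^2\le1/\Lambda$ and $(4e/\Lambda)^{\Lambda/4-2}\le1/(nT)$.

The mean of (9) is thus at most $3\mathbb EX/\Lambda$. Summing over $a$ and using Lemma 2(c), the mean of the bracket is at most $\frac{18kn}\Lambda\mathbb EU_b\le\frac\delta2\mathbb EU_b$. ∎

### The profit missed in one segment

Lemma 3 lets the analysis switch to $\emptyset$ at any time for free, and to any other set at a refresh for $Cd$. We now bound what is lost while waiting for a suitable refresh.

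Consider consecutive blocks of the copy, renumbered $1,\dots,J$, on which the comparator equals $R$. Define its cumulative profit by
$$G_b=-\sum_{b'<b}h_{b'}(R),\qquad G=G_{J+1}.$$
Assume $G>0$. Call $b\le J$ a *ladder block* if $G_b<G_{b'}$ for all $b<b'\le J+1$. List these blocks as $b_1<\dots<b_\ell$, and put $b_{\ell+1}=J+1$. They are deterministic because the adversary is oblivious.

The index $b_1$ is the last minimizer of $G_b$, so $G_{b_1}\le0$. Likewise $b_{i+1}$ is the last minimizer after $b_i$, so $G_{b_{i+1}}\le G_{b_i+1}\le G_{b_i}+d$. Thus
$$G_{b_i}\le\min\{G,(i-1)d\}\qquad(1\le i\le\ell+1).\tag{10}$$
Let $I$ be the first $i\le\ell$ for which $b_i$ is refreshed, with $I=\ell+1$ if there is none. We call $b_I$ the *entry* and $G_{b_I}$ the *missed profit*.

**Lemma 4.** *Condition on the history before the segment. Let $W$ and $W'$ be the wealth at its start and end. Put $\theta=dJ/(2T)$ and $\Delta=\mathbb E\ln(W'/W)$. Then*
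$$\mathbb EG_{b_I}\le32Cd+8\sqrt{CT\theta}+\frac{192CT\Delta}B+14\sqrt{\frac{CT\Delta}\delta}.$$

*Proof.* Every conditional refresh probability in the segment is at least $\mu=\min\{1,dW/(2CT)\}$. Hence $\mathbb E[I-1]\le(1-\mu)/\mu$, and (10) gives
$$\mathbb EG_{b_I}\le g:=\min\{G,\,2CT/W\}.$$
We may assume $g>32Cd$ and $g^2>64CT\theta$, since otherwise we are done. In particular,
$$\theta W\le2CT\theta/g\le g/32.\tag{11}$$

*The probability of an early entry.* Let $q=\lceil g/(2d)\rceil$. By (10) we have $G\le\ell d$, so $q\le\ell$. Since $gW\le2CT$,
$$\Pr(I\le q)\ge1-(1-\mu)^q\ge1-e^{-gW/(4CT)}\ge\frac{gW}{8CT}.\tag{12}$$
On this event, (10) gives $G-G_{b_I}\ge g/2$.

*The growth after an early entry.* Condition further on the value of $I\le q$ and on $\mathcal F_{b_I}$. We claim that
$$\mathbb E\ln(W'/W)\ge\tfrac1{24}\min\{1,\delta g/W\}.\tag{13}$$
This is clear if $W_{b_I}\ge2W$, so assume otherwise. Let $\sigma$ be the first block at which $\sum_{b=b_I}^\sigma U_b\ge g$, with $\sigma=J$ if there is none. Put $U=\sum_{b=b_I}^\sigma U_b$, so that $U\le g+d\le2g$.

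Through block $\sigma$, the wealth is at most $2W+\delta g/2$. The refreshes in blocks $b_I+1,\dots,\sigma$ therefore increase $\Phi_R$ by at most $\theta(2W+\delta g/2)$ in expectation. The event $\{b\le\sigma\}$ is determined before block $b$, so we may sum Lemma 3(c) from $b_I$ to $\sigma$. Using $F_b\ge-U_b$, we get
$$-\mathbb EU\le\mathbb E[G_{b_I}-G_{\sigma+1}]+2Cd+\theta(2W+\delta g/2).$$

The ladder property gives $G_{b_I}-G_{\sigma+1}\le0$. If $U<g$, then $\sigma=J$ and this difference is at most $-g/2$. In both cases it is at most $(U-g)/2$. By (11) and $\theta\le1$,
$$\tfrac32\mathbb EU\ge\frac g2-\frac g{16}-\frac g{16}-\frac{\delta g}2\ge\frac g4.$$
Now $W'\ge W+\delta U/2$. Concavity of the logarithm on the range $0\le U\le2g$ gives
$$\mathbb E\ln\frac{W'}W\ge\frac{\mathbb EU}{2g}\ln\Big(1+\frac{\delta g}W\Big)\ge\frac1{12}\ln\Big(1+\frac{\delta g}W\Big),$$
which proves (13).

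The wealth never decreases, and $W\ge B$. Multiplying (12) and (13) therefore yields
$$\Delta\ge\frac{\min\{gB,\ \delta g^2\}}{192CT}.$$
Solving for $g$ proves the lemma. ∎

### Completing the proof

For a fixed $R$, sum Lemma 3(c) over all blocks. By Lemma 3(b) and (7),
$$\mathbb E\sum_b\big(F_b+\tfrac\delta2U_b-h_b(R)\big)\le Cd+C+B+\tfrac\delta2\mathbb E\sum_bU_b.$$
The terms in $U_b$ cancel. Adding the two copies gives the static bound $2B+4Cd$.

Now take a comparator with $m$ segments. It changes inside fewer than $m$ blocks. The other blocks of a copy form at most $m$ runs, each with a constant comparator $R$. Define an auxiliary comparator $R'_b$ as follows. In a run with $G>0$, it equals $R$ from the entry to the end of the run. Everywhere else it equals $\emptyset$. Passing to $R'_b$ increases the benchmark by at most $md$ plus the missed profits.

The set $R'_b$ is $\mathcal F_b$-measurable, so Lemma 3(c) applies to it. Consider the jump $\Phi_{R'_b}(z_b)-\Phi_{R'_{b-1}}(y_b)$. At an entry, it is at most $Cd$. At any other block, $R'_b\in\{R'_{b-1},\emptyset\}$, so the jump is at most $C$ if $b$ is refreshed and at most $0$ otherwise. Using (7) as before, we obtain
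$$\mathbb E\sum_b\big(F_b-h_b(R'_b)\big)\le B+(m+2)Cd.$$

Over the runs, $\sum\theta\le1$. The wealth stays in $[B,B+T]$, so $\mathbb E\sum\Delta\le\ln(1+T)$. By Lemma 4 and the Cauchy–Schwarz inequality, the expected missed profits total at most
$$32Cmd+8\sqrt{CmT}+\frac{192CT\ln(1+T)}B+14\sqrt{\frac{CmT\ln(1+T)}\delta}.$$
Adding these bounds for the two copies proves Theorem 1. ∎

## Appendix C: Proof of Theorem 2

Simulate RMD for $NT$ virtual rounds, repeating each $f_t$ a total of $N$ times. In real round $t$, generate the $N$ virtual decisions and play one of them uniformly at random. When the feedback arrives, evaluate $f_t$ on all $N$ decisions. The virtual delays are at most $Nd$, and the number of segments is unchanged. The expected real regret is $1/N$ times the expected virtual regret. Apply Theorem 1 with horizon $NT$, delay bound $Nd$ and $B=\sqrt{CNT}$. ∎

## Appendix D: Proof of Theorem 3

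We use the losses $f_t(S)=c_t\mathbf 1(1\in S)$ with $c_t\in\{-1,0,1\}$, taking the positive part as cost and the negative part as revenue. They satisfy both assumptions for all $\alpha,\beta$. A *trial* is a round with $1\in S_t$. Rounds not specified below have $c_t=0$. In (a) and (b), the bound on a random instance implies the same bound on some fixed instance.

**(a)** Take $\min\{m,\lfloor T/d\rfloor\}$ blocks of length $d$, each with a constant, independent, uniform sign. No feedback from a block arrives before its last decision, so the player's expected loss is $0$. The comparator that selects $\{1\}$ on the negative blocks has expected benchmark $-\beta d/2$ per block. This gives the bound.

**(b)** A *phase* consists of $q$ windows of length $\ell$. One uniformly random window is good, with $c_t=-1$. The others have $c_t=1$.

Fix the player's random bits and the earlier phases. Let $p$ be the number of windows in which it would make a trial if the whole phase had $c_t=1$. Its behavior is the same until it makes a trial in the good window. Let $\gamma$ bound its gain in that window. If the good window is the $i$-th of these $p$ windows, its loss in the phase is at least $i-1-\gamma$. Otherwise its loss is at least $p$. So its expected loss is at least
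$$\frac1q\Big(p(q-p)+\binom p2-p\gamma\Big)\ge\frac pq\Big(\frac{q-1}2-\gamma\Big).\tag{14}$$

Use $r=\lfloor(m-1)/2\rfloor\ge m/4$ independent phases, with $\gamma=\ell=\lfloor\sqrt{T/(3r)}\rfloor\ge1$ and $q=2\ell+1$. They fit in $T$ rounds, and (14) is nonnegative. The comparator that selects $\{1\}$ in the good windows has at most $2r+1\le m$ segments. Its benchmark is $-\beta r\ell\le-\beta\sqrt{mT}/7$.

**(c)** When $c_t=1$ throughout, the player makes at most $B$ trials in expectation. Take $q=\lceil2B/\beta\rceil\le3B/\beta$ windows of length $\ell=\lfloor T/q\rfloor\ge\beta T/(6B)$. Some window contains a trial with probability at most $\beta/2$.

Set $c_t=-1$ in that window and $c_t=0$ after it. This does not change the probability that the window contains a trial. The player's expected loss is therefore at least $-\beta\ell/2$. The comparator that switches from $\emptyset$ to $\{1\}$ at the start of the window has benchmark $-\beta\ell$. The regret is at least $\beta\ell/2\ge\beta^2T/(12B)$.

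**(d)** Use $r$ phases as in (b), now with $q=\lceil8B/r\rceil\ge16$ and $\ell=\lfloor T/(rq)\rfloor\ge T/(18B)$. After the first trial in a good window, the adversary sets $c_t=1$ for the rest of that window. Then (14) holds with $\gamma=1$ and is at least $p/4$.

The player's expected total loss is thus nonnegative, and the budget forces $\mathbb E\sum p\le4B$, where the sum is over phases. The expected number of good windows containing a trial is at most $4B/q\le r/2$. Let the comparator select $\{1\}$ in the other good windows. The expected regret is at least $\beta\ell r/2\ge\beta mT/(144B)$. ∎
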